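\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The worst-case cost of stability in distribution chains with resale among retailers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guardiola, Meca and Puerto (2023) study cooperation between suppliers and retailers whose orders are limited by individual contracts. They ask what happens when retailers can sell in one another's markets. We answer this question for costless resale among the members of a coalition. We keep their assumptions: selling prices and unit costs are nonincreasing, and cooperating suppliers share their technologies. Without resale the core is nonempty. With resale it can be empty, already with three retailers and one supplier. However, some allocation always gives every coalition at least $4/5$ of its value, and no larger fraction can be guaranteed. More precisely, let the intervals on which a revenue function lies below its concave envelope have length at most a fraction $\sigma$ of the total capacity. Then the worst-case subsidy needed for stability, relative to the total profit, is exactly
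\[
\max\Big\{\frac{\sigma}{4},\ \max_{0\le u\le\sigma}\frac{u(1-u)}{1+u}\Big\},
\]
and it is exactly $\sigma/4$ under a constant unit production cost. In particular, concave revenues guarantee a nonempty core. We also show that this guarantee fails as soon as any one nonconcave revenue function is admitted.

\bigskip\noindent\textbf{Key words:} distribution chains, resale, economies of scale, core, cost of stability

\noindent\textbf{AMS Subject classification:} 91A12, 90B06
\end{abstract}

\section{Introduction}

Retailers who buy together pay less per unit. When supply is rationed by contracts, cooperation has a second advantage: the units to which one retailer is entitled can be sold in the market of another. Resale raises the joint profit, but it also strengthens the groups that might break away. This paper measures the resulting loss of stability.

Each of the two effects has a long history in cooperative game theory. Shapley and Shubik (1969) and Owen (1975) showed that, with concave or linear returns, pricing the pooled resources gives a core allocation. Anupindi et al.\ (2001) and Slikker et al.\ (2005) obtained core allocations for retailers who transship their stock. For economies of scale, Sharkey (1979) gave sufficient conditions for a nonempty core. Mas-Colell (1980) found a core allocation for a single output by paying each agent what it would obtain at a suitable constant unit cost; see also Moulin (1987). Chen (2009) treated inventory centralization with price-dependent demand and quantity discounts.

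Without concavity the core may be empty. Shapley and Shubik (1966), Starr (1969) and Shubik and Wooders (1983) showed that approximate cores or equilibria exist in large economies, and Aubin and Ekeland (1976) gave additive bounds on the related duality gaps. Bachrach et al.\ (2009) studied the cost of stability, the least subsidy that makes the grand coalition stable. Even in superadditive games, its ratio to the total profit can grow like the square root of the number of players.

Our setting comes from Guardiola et al.\ (2023), who extend the single-supplier chains of Guardiola et al.\ (2007) to several suppliers with bounded capacity. In their multi-retailer-supplier games (MRS-games), each retailer has a contract with each supplier and sells its order in its own market. Their concluding section proposes to let retailers sell in other retailers' markets, even if their own markets are then undersupplied. To our knowledge, this question has remained open.

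We study it under the following interpretation. A coalition distributes its orders among the markets of its members, at no transport cost, so as to maximize its joint profit. The markets of nonmembers stay closed to it, and the rest of the model is unchanged. In particular, revenues need not be concave, and total costs need not be concave or convex.

Suppose that every interval on which a retailer's revenue lies strictly below its concave envelope has length at most $\sigma$ times the total capacity. This always holds with $\sigma=1$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\sigma):=
\begin{cases}
\dfrac{\sigma(1-\sigma)}{1+\sigma}, & 0\le\sigma\le\sqrt2-1,\\[2ex]
3-2\sqrt2, & \sqrt2-1\le\sigma\le12-8\sqrt2,\\[1ex]
\sigma/4, & 12-8\sqrt2\le\sigma\le1.
\end{cases}
\end{equation}
Our contributions are the following.
\begin{itemize}
\item The worst-case subsidy, as a fraction of the total profit, is exactly $\Lambda(\sigma)$. Since $\Lambda(1)=1/4$, every coalition can be given $4/5$ of its value, for any number of firms. Examples with three retailers show that $4/5$ cannot be improved.
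\item If the unit production cost is constant, the worst-case subsidy is exactly $\sigma/4$. Economies of scale therefore leave the overall worst case unchanged, but they multiply it by a factor that tends to four as $\sigma\to0$.
\item The core is nonempty if all revenue functions are concave, and no larger class of revenue functions has this property.
\end{itemize}

The upper bound combines Mas-Colell's fictitious unit cost with a price for capacity, and it uses a one-dimensional rounding argument of Shapley--Folkman type (see Starr, 1969). These ingredients are classical. What is new is the joint choice of the two prices, the analysis that yields the exact constants, and the matching examples. The examples have small wholesale margins, and the allocation that we construct pays the suppliers zero.

Section 2 recalls the notions of stability that we need. Section 3 defines the game with resale. It also shows that the altruistic and SC-allocations of Guardiola et al.\ (2023) can be unstable even without resale, although their balancedness theorem is true. Section 4 proves the upper bound, and Section 5 the lower bound. Section 6 deals with concave revenues, and Section 7 lists some remaining questions.

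\section{Preliminaries}

A TU-game consists of a finite set of players $A$ and a function $v$ on the subsets of $A$ with $v(\emptyset)=0$. For $x\in\mathbb R^A$ and $T\subseteq A$ we write $x_T:=\sum_{i\in T}x_i$. We call $x$ \emph{stable} if $x_T\ge v(T)$ for all $T\subseteq A$, and an \emph{allocation} if $x_A=v(A)$. The \emph{core} is the set of stable allocations.

When $v(A)>0$, we define
\[
\rho(v):=\frac{\min\{x_A: x\text{ is stable}\}}{v(A)}\ \ge 1 .
\]
The minimum exists, being the value of a feasible and bounded linear program. The number $\rho(v)-1$ is the cost of stability of Bachrach et al.\ (2009), divided by $v(A)$. The core is nonempty if and only if $\rho(v)=1$. By scaling, $1/\rho(v)$ is the largest $\alpha$ for which some allocation satisfies $x_T\ge\alpha v(T)$ for all $T$.

For a nonnegative vector $z$, we denote the sum of its coordinates by $|z|$. Inequalities between vectors are coordinatewise, and $z\vee z'$ is the coordinatewise maximum.

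Let $r$ be a continuous function on a compact interval. Its \emph{concave envelope} $\widehat r$ is the smallest concave function with $\widehat r\ge r$. It is continuous and agrees with $r$ at the endpoints. The connected components of the open set $\{r<\widehat r\}$ are called the \emph{gaps} of $r$. The envelope is affine on each gap.

Finally, $u(1-u)/(1+u)$ increases on $[0,\sqrt2-1]$ up to the value $3-2\sqrt2$, and decreases on $[\sqrt2-1,1]$. It is at least $u/4$ for $0\le u\le3/5$. Hence (\ref{eq:Lambda}) can be written as
\begin{equation}\label{eq:Lambda2}
\Lambda(\sigma)=\max\Big\{\frac\sigma4,\ \max_{0\le u\le\sigma}\frac{u(1-u)}{1+u}\Big\}.
\end{equation}

\section{Cooperation in problems with resale}

An \emph{MRS-situation} (Guardiola et al., 2023) has a finite set $N$ of retailers, a finite set $M$ of suppliers, both nonempty, and the following data.
\begin{itemize}
\item Supplier $j$ has a unit production cost $c_j$ and a unit wholesale price $w_j>c_j$. Both are positive, continuous and nonincreasing on $[0,\infty)$, and $c_j(q)q$ and $w_j(q)q$ are nondecreasing.\footnote{Guardiola et al.\ call $c_j$ decreasing. We read this in the weak sense, since the unit costs in their examples are constant for large orders. Statements from that paper are quoted from its arXiv version.}
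\item Retailer $i$ has a continuous and nonincreasing selling price $p_i$, with $p_i(0)>w_j(0)$ for all $j$ and $p_i(q_i^*)=0$ for some $q_i^*>0$.
\item Retailer $i$ may order at most $\overline q_{ij}\ge0$ from supplier $j$, where $\sum_{i}\overline q_{ij}>0$. We write $b_i:=\sum_j\overline q_{ij}$ for the capacity of retailer $i$, and $B:=b_N$ for the total capacity.
\end{itemize}

A coalition is a pair $(R,S)$ with $R\subseteq N$ and $S\subseteq M$. It places orders $q=(q_{ij})_{i\in R,j\in M}$ with $0\le q_{ij}\le\overline q_{ij}$. A set used as a subscript denotes summation. The suppliers in $S$ produce jointly at the unit cost $c_S:=\min_{j\in S}c_j$, while the others charge their wholesale prices. The coalition thus pays
\[
\Gamma^S(q):=c_S(q_{RS})\,q_{RS}+\sum_{j\in M\setminus S}w_j(q_{Rj})\,q_{Rj},
\]
where the first term is zero if $S=\emptyset$. The MRS-game, which we denote by $v^0$, is given by
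\[
v^0(R,S):=\max\Big\{\sum_{i\in R}p_i(q_{iM})q_{iM}-\Gamma^S(q):\ 0\le q_{ij}\le\overline q_{ij},\ q_{iM}\le q_i^*\Big\}.
\]
Resale separates the quantity that a retailer orders from the quantity sold in its market.

\begin{definition}
The \emph{resale game} of an MRS-situation is given by $v(\emptyset,S):=0$ and, for $R\neq\emptyset$,
\[
v(R,S):=\max\Big\{\sum_{i\in R}p_i(s_i)s_i-\Gamma^S(q):\ 0\le q_{ij}\le\overline q_{ij},\ s\in\mathbb R_+^R,\ |s|=q_{RM}\Big\}.
\]
\end{definition}

The \emph{revenue function} of retailer $i$ is the most that its market yields from at most $q$ units:
\[
r_i(q):=\max_{0\le y\le q}p_i(y)y .
\]
We put $c:=c_M$ and, for $z\in\mathbb R^N_+$,
\[
r(z):=\sum_{i\in N}r_i(z_i),\qquad f(z):=r(z)-c(|z|)\,|z| .
\]

\begin{lemma}\label{lem:basic}
In every MRS-situation the following hold.
\begin{description}
\item[(P1)] Each $r_i$ is continuous and nondecreasing, $0\le r_i(q)\le p_i(0)q$, and $r_i(\theta q)\ge\theta r_i(q)$ for $\theta\in[0,1]$.
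\item[(P2)] $v(R,S)\le v(R,M)$ and $v^0(R,S)\le v^0(R,M)$.
\item[(P3)] $v(R,M)=\max\{f(s): s\in\mathbb R_+^N,\ |s|\le b_R,\ s_i=0\text{ for }i\notin R\}$.
\item[(P4)] $v(N,M)>0$.
\end{description}
\end{lemma}

\begin{proof}
(P1) Only the last inequality needs an argument. If $y\le q$ attains $r_i(q)$, then $r_i(\theta q)\ge p_i(\theta y)\theta y\ge\theta p_i(y)y$.

(P2) We have $c(q_{RM})\le c_S(q_{RS})$ for $S\ne\emptyset$, and $c(q_{RM})\le c_j(q_{Rj})<w_j(q_{Rj})$ for all $j$. Hence $\Gamma^S(q)\ge c(q_{RM})q_{RM}=\Gamma^M(q)$.

(P3) The coalition can order any total in $[0,b_R]$, and $p_i(s_i)s_i\le r_i(s_i)$. So $v(R,M)$ is at most the stated maximum. Conversely, replace each $s_i$ by some $y_i\le s_i$ with $p_i(y_i)y_i=r_i(s_i)$. The cost does not increase, because $c(q)q=\min_jc_j(q)q$ is nondecreasing.

(P4) This follows from (P3), $B>0$ and $p_i(0)>c(0)$.
\end{proof}

\begin{definition}
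The \emph{index} of an MRS-situation is the least $\sigma\in[0,1]$ such that, for every $i\in N$, all gaps of $r_i$ on $[0,B]$ have length at most $\sigma B$.
\end{definition}

The index is zero exactly when all revenue functions are concave on $[0,B]$. It never exceeds $\max_iq_i^*/B$, since $r_i$ is constant and maximal on $[q_i^*,\infty)$. Thus it is also small when every market is small relative to the total capacity.

A natural first candidate for a stable vector is the altruistic allocation of Guardiola et al.\ (2023). It takes an optimal plan for the grand coalition, lets each retailer keep its revenue and charges it the common unit cost. This allocation can be unstable even without resale.

\begin{example}\label{ex:altruistic}
Take one supplier with $c(q)=\min\{4,40/q\}$, $c(0)=4$, and $w=c+1$. Take two retailers with $p_1(q)=20-q$, $p_2(q)=6-q$ and $b_1=b_2=20$. The contracts do not bind, so $v=v^0$. Since the total cost is $\min\{4q,40\}$,
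\[
v^0(N,M)=\max\{8^2+1^2,\ 10^2+3^2-40\}=69,
\]
and the only optimal orders are $(10,3)$. The altruistic allocation gives retailer~2 the amount $3(3-40/13)=-3/13$, whereas $v^0(\{2\},\emptyset)=1/4$. The SC-allocation of the same paper gives the supplier at most $2(-3/13-1/4)<0$. Neither allocation is in the core.
\end{example}

The example contradicts Lemma 4.4 and Proposition 5.2 of Guardiola et al.\ (2023). Their Theorem 4.5, which is derived there from Lemma 4.4, is nevertheless true. We prove it by the argument of Mas-Colell (1980), in order to make clear that resale is the cause of the empty cores found below.

\begin{proposition}\label{prop:noresale}
The MRS-game $v^0$ has a nonempty core.
\end{proposition}

\begin{proof}
Let $x_i(\lambda)$ be the maximum of $(p_i(y)-\lambda)y$ over $0\le y\le\min\{b_i,q_i^*\}$. The sum of these continuous functions is at least $v^0(N,M)$ at $\lambda=0$ and vanishes for large $\lambda$. Choose $\lambda$ at which it equals $v^0(N,M)$. Pay $x_i(\lambda)$ to retailer $i$ and zero to the suppliers.

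If this allocation is not stable, then by (P2) some $(R,M)$ has a plan that earns more than $\sum_{i\in R}x_i(\lambda)$. The unit cost of that plan must be below $\lambda$. Let each $i\notin R$ join with an order attaining $x_i(\lambda)$. The unit cost does not rise, so the grand coalition earns more than $\sum_{i\in N}x_i(\lambda)=v^0(N,M)$, a contradiction.
\end{proof}

With resale this argument breaks down. The quantities that the outsiders would like to sell are no longer limited by their own contracts, and they may not fit into the remaining capacity.

\section{An allocation rule with two prices}

Throughout this section we fix an MRS-situation of index at most $\sigma\le 1$. A change in the units of quantity and money affects neither the index nor $\rho(v)$. We therefore assume that
\[
B=1\quad\text{and}\quad v(N,M)=1 .
\]
By (P3), $f(z)\le1$ for all $z\in\mathbb R^N_+$ with $|z|\le1$.

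For a price $\lambda\ge0$, let
\[
\pi_i(\lambda):=\max_{0\le y\le1}\{r_i(y)-\lambda y\},
\]
and let $d_i^-(\lambda)$ and $d_i^+(\lambda)$ be the smallest and the largest maximizer. We will pay retailer $i$ the profit $\pi_i(\lambda)$, plus a rent $\mu$ for each unit of its capacity. The first lemma selects the two prices for a given subsidy $\ell$.

\begin{lemma}\label{lem:prices}
For every $\ell>0$ there are $\lambda\ge0$ and $\mu\ge\ell$ such that, with $t:=1-\ell/\mu\in[0,1)$,
\begin{description}
\item[(a)] $\pi_N(\lambda)+\mu=1+\ell$;
\item[(b)] $|d^-(\lambda)|\le t$ and $c(t)\le\lambda-\mu$;
\item[(c)] $|d^+(\lambda)|\ge t$ or $c(t)\ge\lambda-\mu$.
\end{description}
\end{lemma}

\begin{proof}
The function $\pi_N$ is continuous, nonnegative and nonincreasing, and $\pi_N(0)\ge v(N,M)=1$. For $\lambda>\max_ip_i(0)$, (P1) gives $\pi_N(\lambda)=0$ and $d^+(\lambda)=0$. Choose $\lambda_0\ge 0$ with $\pi_N(\lambda_0)=1$. On $[\lambda_0,\infty)$, define $\mu(\lambda)$ by (a) and put $t(\lambda):=1-\ell/\mu(\lambda)$. Both functions are continuous, and $\ell\le\mu(\lambda)\le1+\ell$.

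A limit of maximizers along a convergent sequence of prices is a maximizer at the limit price. Hence $d_i^-$ is lower semicontinuous and $d_i^+$ is upper semicontinuous. It follows that the set of $\lambda\ge\lambda_0$ satisfying (b) and the set satisfying (c) are both closed. They cover $[\lambda_0,\infty)$, because (c) holds whenever (b) fails. The first contains all large $\lambda$. The second contains $\lambda_0$, where $t=0$. Since $[\lambda_0,\infty)$ is connected, the two sets intersect.
\end{proof}

\begin{definition}
Given $\ell>0$ and prices as in Lemma \ref{lem:prices}, the \emph{two-price vector} $x^\ell$ is
\[
x_i^\ell:=\begin{cases}\pi_i(\lambda)+\mu b_i,& i\in N,\\ 0,& i\in M.\end{cases}
\]
\end{definition}

By (a), its coordinates add up to $1+\ell$, so $x^\ell/(1+\ell)$ is an allocation. To prove stability we will turn the plan of a blocking coalition into plans for the grand coalition. The next lemma is the only place where the index is used.

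\begin{lemma}\label{lem:chord}
Let $a\le a'$ be distinct vectors in $[0,1]^N$, and let $|a|\le\tau\le|a'|$. There are vectors $z^-$ and $z^+$ between $a$ and $a'$ with
\[
|z^-|\le\tau\le|z^+|\le|z^-|+\sigma ,
\]
such that each $z\in\{z^-,z^+\}$ satisfies
\begin{equation}\label{eq:chord}
r(z)\ge(1-\theta)\,r(a)+\theta\, r(a'),\qquad\text{where }\ \theta=\frac{|z|-|a|}{|a'|-|a|}.
\end{equation}
\end{lemma}

\begin{proof}
For each $i$ with $a_i<a_i'$, let $k_i:=(r_i(a_i')-r_i(a_i))/(a_i'-a_i)$. Raise these coordinates continuously from $a_i$ to $a_i'$, one at a time, in nonincreasing order of $k_i$. For $y\in[|a|,|a'|]$, let $z(y)$ be the vector on this path with $|z(y)|=y$. The function
\[
L(y):=r(a)+\sum_{i:\,a_i<a_i'}k_i\,(z_i(y)-a_i)
\]
is concave and takes the values $r(a)$ and $r(a')$ at the endpoints. So $z(y)$ satisfies (\ref{eq:chord}) whenever $r(z(y))\ge L(y)$.

Let $Y$ be the set of $y$ such that, for every $i$, either $z_i(y)\in\{a_i,a_i'\}$ or $r_i(z_i(y))=\widehat r_i(z_i(y))$. For $y\in Y$ we have $r(z(y))\ge L(y)$, because $\widehat r_i$ lies above every chord of $r_i$. The set $Y$ is closed. It contains both endpoints and every point at which the moving coordinate changes. On a component of its complement, a single coordinate moves, and it stays inside one gap. Such a component therefore has length at most $\sigma$. Take $z^\pm:=z(y^\pm)$, where $y^-:=\max\{y\in Y:y\le\tau\}$ and $y^+:=\min\{y\in Y:y\ge\tau\}$.
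\end{proof}

\begin{theorem}\label{th:upper}
Let $v$ be the resale game of an MRS-situation of index at most $\sigma$, normalized as above, and let $\ell>0$. The vector $x^\ell$ is stable if $\ell\ge\Lambda(\sigma)$. When $c$ is constant, it is stable if $\ell\ge\sigma/4$. Consequently $\rho(v)\le1+\Lambda(\sigma)$, and $\rho(v)\le1+\sigma/4$ when $c$ is constant.
\end{theorem}

\begin{proof}
The bounds on $\rho(v)$ follow from the statements on $x^\ell$; if $\sigma=0$, let $\ell\to0$. So assume that $x^\ell$ is not stable. We must show that $\ell<\Lambda(\sigma)$, and that $\ell<\sigma/4$ if $c$ is constant.

We omit the argument $\lambda$ from $\pi_i$ and $d^\pm$. For $y\in[0,1]$ and $z\in[0,1]^N$, define
\[
e_i(y):=\pi_i-r_i(y)+\lambda y\ge0,\qquad e(z):=\sum_{i\in N}e_i(z_i).
\]
Then $e_i(d_i^-)=e_i(d_i^+)=0$, and (a) gives
\begin{equation}\label{eq:identity}
r(z)=1+\ell-\mu-e(z)+\lambda|z| .
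\end{equation}
In particular, (\ref{eq:chord}) is equivalent to $e(z)\le(1-\theta)e(a)+\theta e(a')$.

\medskip\noindent\emph{Step 1: the blocking plan.}
By (P2) and (P3), there are $R\subseteq N$ and $s\in\mathbb R^N_+$, vanishing outside $R$, with $Q:=|s|\le b_R\le1$ and
\[
f(s)>\pi_R+\mu b_R\ge\pi_R+\mu Q .
\]
Put
\[
E:=\sum_{i\in R}e_i(s_i),\qquad \nu:=\lambda-c(Q),\qquad \eta:=\nu-\mu .
\]
Since $f(s)=\pi_R-E+\nu Q$, we have $0\le E<\eta Q$. Thus $\eta>0$ and $E<\eta$.

\medskip\noindent\emph{Step 2: two estimates.}
We claim that if $z\in[0,1]^N$ satisfies $e(z)\le E$ and $|z|\ge\max\{Q,t\}$, then $u:=|z|-1$ satisfies
\begin{equation}\label{eq:over}
u>0\quad\text{and}\quad u(1-\nu)>\ell .
\end{equation}
Indeed, $c(|z|)\le c(Q)=\lambda-\nu$, so (\ref{eq:identity}) gives
\[
f(z)\ge1+\ell-\mu+\mu|z|+\big(\eta|z|-E\big)>1+\ell-\mu+\mu t=1 .
\]
Hence $|z|>1$. The vector $z/(1+u)$ has total $1$. By (P1), (\ref{eq:identity}) and the inequalities $c(1)\le\lambda-\nu$ and $e(z)<\eta$,
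\[
1\ge f\Big(\frac z{1+u}\Big)\ge\frac{r(z)}{1+u}-c(1)>\frac{1+\ell-\nu}{1+u}+\nu .
\]
Rearranging gives (\ref{eq:over}).

Next, suppose that $u$ satisfies (\ref{eq:over}), so that $0<\nu<1$. Then, for any $g\ge 0$,
\begin{equation}\label{eq:quarter}
u+g\le\sigma\ \text{ and }\ \nu g\ge\ell\quad\Longrightarrow\quad\sigma>\frac\ell{1-\nu}+\frac\ell\nu\ge4\ell .
\end{equation}

For the rest of the proof let $m:=s\vee d^-$. We have $m_i=d_i^-$ for $i\notin R$, and $m_i\in\{s_i,d_i^-\}$ for $i\in R$. Together with (b), this gives
\begin{equation}\label{eq:m}
e(m)\le E,\qquad Q\le|m|\le1+|d^-|\le1+t .
\end{equation}

\medskip\noindent\emph{Step 3: the case $|m|<t$.}
Here $Q<t$, so $c(t)\le c(Q)<\lambda-\mu$. By (c), $|d^+|\ge t$. The vector $m':=m\vee d^+$ satisfies $|m'|\ge t$ and $e(m')\le e(m)\le E$. Lemma \ref{lem:chord}, applied to $m\le m'$ with $\tau=t$, gives $z^+$ with
\[
e(z^+)\le E,\qquad t\le|z^+|\le t+\sigma .
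\]
By Step 2, $u:=|z^+|-1$ satisfies (\ref{eq:over}). For $g:=1-t$ we have $u+g\le\sigma$ and $\nu g\ge\mu g=\ell$. So (\ref{eq:quarter}) yields $\ell<\sigma/4\le\Lambda(\sigma)$, which proves both claims in this case.

\medskip\noindent\emph{Step 4: the case $|m|\ge t$.}
By Step 2 and (\ref{eq:m}), $|m|>1$, while $|d^-|\le t<1$. Apply Lemma \ref{lem:chord} to $d^-\le m$ with $\tau=1$, and write
\[
|z^+|=1+u,\qquad|z^-|=1-g .
\]
Then $g\ge0$ and $u+g\le\sigma\le1$. Since $e(d^-)=0$, we have $e(z^+)\le E$, so $u$ satisfies (\ref{eq:over}). Moreover, $u\le|m|-1\le t$, and therefore
\begin{equation}\label{eq:mu}
\mu(1-u)\ge\mu(1-t)=\ell .
\end{equation}
Since $|m|-|z^-|\ge u+g$ and $|m|-|d^-|\le1$, the lemma also gives
\begin{equation}\label{eq:regret}
e(z^-)\le\Big(1-\frac{|m|-|z^-|}{|m|-|d^-|}\Big)E\le\eta\,(1-u-g).
\end{equation}

Suppose first that $c$ is constant. Then $c(|z^-|)=\lambda-\nu$, and (\ref{eq:identity}) and (\ref{eq:regret}) give
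\[
1\ge f(z^-)\ge1+\ell-\mu-\eta(1-u-g)+\nu(1-g)=1+\ell-\mu g+\eta u .
\]
Thus $\nu g\ge\mu g\ge\ell$, and (\ref{eq:quarter}) yields $\ell<\sigma/4$. This completes the proof for constant $c$.

For general $c$ we claim that
\begin{equation}\label{eq:under}
\mu g+\eta\,(1-u-g)\ge\ell .
\end{equation}
If $1-g\le t$, then already $\mu g\ge\ell$. Otherwise (b) gives $c(1-g)\le c(t)\le\lambda-\mu$. Then $1\ge f(z^-)\ge1+\ell-\mu g-e(z^-)$, and (\ref{eq:under}) follows from (\ref{eq:regret}).

If $g\ge(1-u)/2$, then $1-u-g\le g$. So (\ref{eq:under}) gives $\nu g\ge\ell$, and $\ell<\sigma/4$ by (\ref{eq:quarter}).

If $g<(1-u)/2$, then $\nu(1-u)\ge2\ell$. For $\eta\ge\mu$ this follows from (\ref{eq:mu}). For $\eta<\mu$ it follows from (\ref{eq:under}) and the identity
\[
\mu g+\eta(1-u-g)=\nu\,\frac{1-u}2-(\mu-\eta)\Big(\frac{1-u}2-g\Big).
\]
Substituting in (\ref{eq:over}), we obtain $\ell<u-2u\ell/(1-u)$, that is,
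\[
\ell<\frac{u(1-u)}{1+u}.
\]
Since $0<u\le\sigma$, formula (\ref{eq:Lambda2}) shows that $\ell<\Lambda(\sigma)$.
\end{proof}

\section{Resale games with an empty core}

We now show that both bounds of Theorem \ref{th:upper} are best possible for every $\sigma$. The examples have one supplier, whose wholesale price is $w=c+\eps$ for a small $\eps>0$. Hence $v(R,\emptyset)\ge v(R,M)-\eps B$. Suppose that weights $\delta(R)\ge0$ satisfy $\sum_{R\ni i}\delta(R)=1$ for all $i\in N$. A stable vector $x$ pays the supplier at least zero, and $x_N=\sum_R\delta(R)x_R$. Therefore
\begin{equation}\label{eq:balanced}
\rho(v)\,v(N,M)\ge\sum_{R\subseteq N}\delta(R)\big(v(R,M)-\eps B\big).
\end{equation}

It is convenient to specify revenues instead of prices. Let $r_i$ be a continuous, piecewise linear and nondecreasing function on $[0,B]$, with $r_i(0)=0$, $r_i(B)>0$ and $r_i(q)/q$ nonincreasing. Define $p_i(q):=r_i(q)/q$ on $(0,B]$, extend it continuously to $0$, and put $p_i(q):=p_i(B)(2-q/B)$ for $q>B$. This price function is continuous and nonincreasing, and it vanishes at $2B$. Its revenue function is $r_i$ on $[0,B]$ and is constant afterwards. Every function specified below is a maximum of concave functions that vanish at $0$, so the condition on $r_i(q)/q$ holds.

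In the first example, market 1 is profitable either with very few units at a very high price or with many units at an ordinary price.

\begin{example}\label{ex:constant}
Let $0<\sigma\le1$, $0<\eps<1/2$ and $c\equiv1$. Take three retailers with $b=(\sigma/2,\ \sigma/2,\ 1-\sigma)$, so that $B=1$, and with
\begin{gather*}
r_1(q)=\max\Big\{\frac\sigma2\min\Big\{\frac q\eps,1\Big\},\ 2\min\{q,\sigma\}\Big\},\\
r_2(q)=2\min\{q,\eps\},\qquad r_3(q)=2\min\{q,1-\sigma/2\}.
\end{gather*}
We have $p_i(0)\ge2>w(0)$. The functions $r_2$ and $r_3$ are concave, and $r_1$ is constant and maximal on $[\sigma,1]$. Hence the index is at most $\sigma$.

Let $|s|\le1$. If $r_1(s_1)\le2s_1$, then $f(s)\le|s|\le1$. Otherwise $r_1(s_1)\le\sigma/2$, and the three markets yield profits of at most $\sigma/2$, $\eps$ and $1-\sigma/2$. Thus $v(N,M)\le1+\eps$. The pairs of retailers have the following feasible plans.
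\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|}
\hline
$R$ & $b_R$ & sales $s$ & $f(s)$ is at least & $\delta(R)$\\
\hline\hline
$\{1,2\}$ & $\sigma$ & $(\sigma,0,0)$ & $\sigma$ & $1/2$\\ \hline
$\{1,3\}$ & $1-\sigma/2$ & $(\eps,0,1-\sigma/2-\eps)$ & $1-2\eps$ & $1/2$\\ \hline
$\{2,3\}$ & $1-\sigma/2$ & $(0,0,1-\sigma/2)$ & $1-\sigma/2$ & $1/2$\\ \hline
\end{tabular}
\end{center}
By (\ref{eq:balanced}),
\[
\rho(v)\ge\frac{1+\sigma/4-5\eps/2}{1+\eps},
\]
and the right-hand side tends to $1+\sigma/4$ as $\eps\to0$.
\end{example}

The second example adds a discount that applies only when almost all the capacity is used. To serve market 2, the grand coalition must withdraw units from market 1. If it withdraws only what market 2 needs, it ends inside the gap of $r_1$. If it crosses the whole gap, it loses the discount.

\begin{example}\label{ex:discount}
Let $0<u<\sigma\le1/2$, where $u=h/k$ for positive integers $h$ and $k$. Put
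\[
\kappa:=\frac1{\sigma-u},\qquad\gamma:=\kappa+u+1,
\]
and let $0<\eps<1/\gamma$. Note that $\eps<1/2\le 1-\sigma$. The unit cost is
\[
c(q)=\begin{cases}\kappa+u,&0\le q\le\kappa/(\kappa+u),\\ \kappa/q,&\kappa/(\kappa+u)\le q\le1,\\ \kappa,&q\ge1.\end{cases}
\]
It is continuous and nonincreasing, and $c(q)q$ is nondecreasing. Let $N=\{1,2\}\cup H$, where $H$ consists of $k$ further retailers. With $\psi(q):=\min\{q/\eps,\ 1+(\kappa+u)q\}$, set
\begin{align*}
b_1&=\eps, & r_1(q)&=\max\big\{\psi(\min\{q,1-\sigma\}),\ \gamma q\big\},\\
b_2&=0, & r_2(q)&=\gamma\min\{q,u\},\\
b_i&=(1-\eps)/k, & r_i(q)&=\gamma\min\{q,\eps/k\}\qquad(i\in H).
\end{align*}
Then $B=1$ and $p_i(0)\ge\gamma>w(0)$. On $[0,1]$ we have $\gamma q\le\psi(q)$. So the concave function $\psi$ lies above $r_1$ and agrees with it on $[0,1-\sigma]$. All other revenues are concave, and hence the index is at most $\sigma$.

We claim that $v(N,M)\le1+u+\gamma\eps$. Let $|s|\le1$. The markets in $H$ bring a total revenue of at most $\gamma\eps$, and the total cost is either $(\kappa+u)|s|$ or $\kappa$. In the first case, markets 1 and 2 yield profits of at most $1$ and $u$. In the second case it suffices to show that $r_1(s_1)+r_2(s_2)\le\gamma$, because $\gamma-\kappa=1+u$. This is clear if $r_1(s_1)=\gamma s_1$. Otherwise,
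\[
r_1(s_1)+r_2(s_2)\le1+\gamma(1-\sigma)+\gamma u=\gamma+1-\gamma/\kappa\le\gamma .
\]

The following plans are feasible. In the last row, $H'$ ranges over the subsets of $H$ with $h$ elements.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$R$ & $b_R$ & nonzero sales & $f(s)$ is at least & $\delta(R)$\\
\hline\hline
$\{1\}\cup H$ & $1$ & $s_1=1$ & $1+u$ & $1-u$\\ \hline
$\{1\}$ & $\eps$ & $s_1=\eps$ & $1-\gamma\eps$ & $u$\\ \hline
$\{2\}\cup H'$ & $u(1-\eps)$ & $s_2=u(1-\eps)$ & $u(1-\eps)$ & $1/\binom kh$\\ \hline
\end{tabular}
\end{center}
Retailers 1 and 2 have total weight $1$, and each retailer in $H$ has total weight $1-u+h/k=1$. Since $\gamma$ does not depend on $\eps$, (\ref{eq:balanced}) gives
\[
\liminf_{\eps\to0}\rho(v)\ge\frac{(1-u)(1+u)+2u}{1+u}=1+\frac{u(1-u)}{1+u}.
\]
\end{example}

Zero capacities are not essential in these examples. Moving a small amount of capacity between retailers changes neither $v(N,M)$ nor the index, and the plans in the tables then only need to be scaled slightly.

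We can now state the main result.

\begin{theorem}\label{th:main}
Let $\sigma\in[0,1]$.
\begin{description}
\item[(i)] The supremum of $\rho(v)$ over the resale games of all MRS-situations of index at most $\sigma$ is $1+\Lambda(\sigma)$.
\item[(ii)] Over those with a constant unit cost $c$, the supremum is $1+\sigma/4$.
\item[(iii)] Every resale game has an allocation that gives each coalition at least $4/5$ of its value. No larger fraction can be guaranteed, even with three retailers, one supplier and a constant unit cost.
\end{description}
\end{theorem}

\begin{proof}
Theorem \ref{th:upper} gives the upper bounds in (i) and (ii), and it settles the case $\sigma=0$. Let $\sigma>0$. By Example \ref{ex:constant}, both suprema are at least $1+\sigma/4$. This proves (ii).

For (i), apply Example \ref{ex:discount} with $\sigma':=\min\{\sigma,\sqrt2-1\}$ in place of $\sigma$, and let the rational number $u$ increase to $\sigma'$. The supremum is then at least
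\[
1+\frac{\sigma'(1-\sigma')}{1+\sigma'}=1+\max_{0\le u\le\sigma}\frac{u(1-u)}{1+u},
\]
and (i) follows from (\ref{eq:Lambda2}).

Every MRS-situation has index at most $1$, and $1+\Lambda(1)=5/4$. So (iii) follows from (i) and from Example \ref{ex:constant} with $\sigma=1$.
\end{proof}

Three is the smallest number of retailers for which the core can be empty. With two retailers, their separate plans can be combined without raising the unit cost, so $v(\{1\},M)+v(\{2\},M)\le v(N,M)$. Any division of $v(N,M)$ between them with $x_i\ge v(\{i\},M)$ is then in the core by (P2). A single retailer can be given the whole profit.

The theorem also gives a bound for large chains. If $B\ge h\max_iq_i^*$ for some $h\ge3$, then the index is at most $1/h$, and so
\[
\rho(v)\le1+\frac{h-1}{h(h+1)} .
\]

\section{Resale games with concave revenues}

The revenue function $r_i$ is concave whenever $p_i(q)q$ is concave on $[0,q_i^*]$. This includes the linear prices used in the examples of Guardiola et al.\ (2023). The next result shows that concavity restores the core and that, as a condition on individual retailers, it cannot be weakened.

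\begin{theorem}\label{th:concave}\leavevmode
\begin{description}
\item[(i)] If all revenue functions of an MRS-situation are concave on $[0,B]$, then its resale game has a nonempty core.
\item[(ii)] Let $p_1$ be continuous and nonincreasing, with $p_1(0)>0=p_1(q_1^*)$, and suppose that $r_1$ is not concave on $[0,\infty)$. Then one can choose capacities, two further retailers with concave revenues and one supplier with constant unit cost, so that the resale game has an empty core.
\end{description}
\end{theorem}

\begin{proof}
(i) The index is zero, so $\rho(v)=1$ by Theorem \ref{th:upper}.

(ii) The function $r_1$ is nondecreasing and is constant beyond $q_1^*$. It therefore has a gap $(\alpha,\alpha+2\Delta)$ on $[0,q_1^*]$. Let $\lambda$ be the slope of the envelope on this gap. We have $\lambda>0$, since otherwise $r_1$ would be constant on the gap and equal to its envelope there. Both $\alpha$ and $\alpha+2\Delta$ maximize $r_1(y)-\lambda y$ over $y\ge0$, and $\alpha+\Delta$ does not. The maximum is nonnegative, so (P1) at $y=\alpha+2\Delta$ gives $\lambda\le p_1(0)$.

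Take $c\equiv\lambda/2$ and $w=c+\eps$, with $0<\eps<\lambda/2$. Set
\[
b=(\alpha+\Delta,\ 2\Delta,\ \Delta),\quad r_2(q)=2\lambda\min\{q,\Delta\},\quad r_3(q)=2\lambda\min\{q,2\Delta\},
\]
and define $\xi_i:=\max_{y\ge0}\{r_i(y)-\lambda y\}+\lambda b_i/2$. For every plan $s$,
\[
f(s)=\sum_{i\in N}\big(r_i(s_i)-\lambda s_i\big)+\frac\lambda2\,|s| .
\]
The plans $(\alpha+2\Delta,\Delta,0)$, $(\alpha,0,2\Delta)$ and $(0,\Delta,2\Delta)$ use exactly the capacities of $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. They show that $v(R,M)\ge\xi_R$ for each pair $R$.

For the grand coalition, $f(s)\le\xi_N$ whenever $|s|\le B$. Equality requires $|s|=B$ and that each $s_i$ maximize $r_i(y)-\lambda y$. This would force $s_2=\Delta$, $s_3=2\Delta$ and hence $s_1=\alpha+\Delta$, which is not a maximizer. Since the maximum in (P3) is attained, $v(N,M)<\xi_N$. Neither side of this inequality depends on $\eps$. With weight $1/2$ on each pair, (\ref{eq:balanced}) gives $\rho(v)v(N,M)\ge\xi_N-3\eps B/2$. Thus $\rho(v)>1$ for small $\eps$.
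\end{proof}

\section{Concluding remarks}

The balancedness of MRS-games extends to resale within coalitions when revenues are concave, but not under the general assumptions of Guardiola et al.\ (2023). The loss is nevertheless limited. A subsidy of one quarter of the total profit always suffices, and $\Lambda(\sigma)$ is the exact worst case for each bound $\sigma$ on the index. These guarantees are achieved with two anonymous prices, one for the product and one for capacity.

Several questions remain. Our lower bounds use wholesale prices close to production costs, and our allocation pays the suppliers nothing. We do not know the worst case when the wholesale margins are large. Example \ref{ex:discount} uses many retailers, so the exact value for a fixed number of retailers is open when $\Lambda(\sigma)>\sigma/4$. Finally, we have not treated transport costs or entry into the markets of nonmembers. The latter would make the profit of a coalition depend on the behaviour of the other firms.

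\end{document}
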